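\documentclass[a4paper,11pt]{article}
\usepackage{a4wide}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Zz}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Or}{\mathbf{O}}
\newcommand{\Lin}{\mathbf{Lin}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Am}{\mathscr{A}}
\newcommand{\Dm}{\mathscr{D}}
\newcommand{\Mm}{\mathscr{M}}
\newcommand{\Qm}{\mathscr{Q}}
\newcommand{\Vm}{\mathscr{V}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\CSP}{CSP}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\ev}{ev}
\DeclareMathOperator{\spn}{span}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
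\newtheorem{lem}[thm]{Lemma}
\newtheorem*{lem*}{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{question}[thm]{Question}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}

\begin{document}

\title{Quantum advantage and Hilbert space dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A finite relational structure has quantum advantage over a Hilbert space if some unsatisfiable instance of its CSP can be satisfied by measurements on that space. We prove a dichotomy for the set of dimensions in which this happens, valid for all finite structures. Either a dimension $d\geq 4$ gives advantage exactly when it is divisible by a prime $p$ such that the structure simulates linear equations modulo $p$, or a single instance gives advantage in all sufficiently large dimensions. For tractable templates, the two cases are told apart by one minion, and the first case holds whenever the CSP is solved by semidefinite programming combined with linear equations over the integers. We also show that the answer depends on the ground field. There is a tractable structure on eight elements that has quantum advantage over every complex Hilbert space of dimension at least $16$, but over no real Hilbert space of odd dimension.
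\end{abstract}

\section{Introduction}

Fix a finite relational structure $\Y$. An instance of the \emph{constraint satisfaction problem} $\CSP(\Y)$ is a structure $\X$ of the same signature, and it is satisfiable if there is a homomorphism $\X\to\Y$. Satisfiability can be tested by a game in which two separated players have to give consistent local pieces of a homomorphism~\cite{MR16,ABSZ17}. Players who share an entangled state, each holding a copy of a finite-dimensional Hilbert space $\HH$, are sometimes able to win with certainty on an unsatisfiable instance. When such an instance exists, $\Y$ \emph{has quantum advantage over} $\HH$.

Ciardo~\cite{Ciardo24} showed that this is a property of the polymorphisms of $\Y$: there is a minion $\Qm_\HH$ such that $\Y$ has quantum advantage over $\HH$ if and only if $\Qm_\HH\not\to\Pol(\Y)$. He used it to settle both ends of the complexity scale. Structures of bounded width never have quantum advantage, while those on the hard side of the CSP Dichotomy Theorem~\cite{Bulatov17,Zhuk20} have it exactly when $\dim(\HH)\geq3$. In particular, for graphs, neither the dimension (from $3$ onwards) nor the ground field plays any role.

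Between the two ends lie the tractable structures of unbounded width. It is now known that each of them has quantum advantage over \emph{some} space~\cite{Ciardo26}. However, here the choice of the space matters. A quantum solution of dimension $d$ to a system of linear equations modulo $p$ can be averaged to a classical solution unless $p$ divides $d$. The classification problem of~\cite{Ciardo24}, which is posed for each $\HH$ separately, thus leads to the following question.

\begin{question}\label{q:main}
Given a finite structure $\Y$, over which Hilbert spaces does $\Y$ have quantum advantage?
\end{question}

For linear equations over complex spaces, the answer was found by Frembs~\cite{Frembs26}: from dimension $3$ onwards, divisibility is the only obstruction. A general tractable structure may combine equations modulo several primes with local propagation, in many nested layers, and the minions $\Qm_\HH$ for different $\HH$ are mostly incomparable. It is therefore not clear that the set of dimensions in Question~\ref{q:main} should have any regularity at all.

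\paragraph{Contributions}
Let $\Pi(\Y)$ be the set of primes $p$ such that $\Y$ simulates linear equations modulo $p$ (Definition~\ref{def:primes}). We prove three results.

\medskip
\noindent$(i)$ \emph{A dichotomy for dimensions} (Theorem~\ref{thm:dichotomy}). Over either ground field, every finite structure $\Y$ behaves in one of two ways. In the \emph{periodic} case, $\Y$ has quantum advantage in dimension $d\geq4$ if and only if $d$ has a divisor in $\Pi(\Y)$. Otherwise, one unsatisfiable instance has quantum solutions in all sufficiently large dimensions. The transition is quantitative: advantage in a single dimension $e$ with no divisor in $\Pi(\Y)$ forces advantage in every dimension $d\geq(|Y|-1)e+4$. This bound is tight up to a constant factor. The proof turns an instance into a template, and applies the theory of bounded width to that template.

\medskip
\noindent$(ii)$ \emph{A minion for periodicity} (Theorem~\ref{thm:virtual}). A structure on the tractable side of the CSP dichotomy is periodic if and only if its polymorphisms receive a homomorphism from a minion of ``virtual measurements of dimension one''. It follows that every structure whose CSP is solved by BLP+AIP, or by the stronger SDP+AIP, is periodic. For all these structures, Question~\ref{q:main} is answered exactly in every dimension $d\geq4$.

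\medskip
\noindent$(iii)$ \emph{Dependence on the ground field} (Theorem~\ref{thm:fields}). If $2\notin\Pi(\Y)$, then $\Y$ is periodic over $\R$ if and only if it is periodic over $\C$. The assumption cannot be dropped. We construct a tractable structure on eight elements that has quantum advantage over $\R^d$ exactly for even $d\geq4$, and over $\C^d$ for all $d\geq16$. Real quantum solutions of odd dimension are rounded to classical ones by choosing orientations of subspaces. For the complex case, we prove that subspaces of $\C^{16}$ admit nothing that behaves like an orientation.

\medskip
\noindent These results leave some things open. In the non-periodic case, we do not identify the finitely many dimensions without advantage. We also do not know whether periodicity is decidable. The one space on which periodicity leaves the answer undetermined is $\R^3$ (Remark~\ref{rem:three}).

\paragraph{Related work}
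Gaps between classical and operator satisfiability were classified for Boolean templates in~\cite{AKS19}. Bulatov and \v{Z}ivn\'y~\cite{BZ24} treated arbitrary finite domains, up to the existence of finite-dimensional gaps for linear equations modulo odd primes. That problem was resolved in~\cite{Ciardo26,DDZ26,Frembs26}. The classification results in this line of work quantify over the dimension, or concern linear equations only.

Like~\cite{Ciardo26}, we use a version of Gleason's Theorem for measures with values in $\Zz_p$. Results of this type are due to Harding, Jager, and Smith~\cite{HJS05} and, for $p=2$ in $\R^3$, to Vor\'a\v{c}ek and Navara~\cite{VN21}. We include a short proof of the version that we need, and we do not claim its consequences for linear equations as new. The template that we attach to an instance is a variant of the \emph{lifted language} of Kolmogorov, Rol\'inek, and Takhanov~\cite{KRT15}. Our two examples in Section~\ref{sec:dichotomy} are disjunctions of linear systems, an idea used in~\cite{LP25,Zhuk25} to defeat affine relaxations.

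Complex strategies for two-player games can be simulated by real ones if the dimension is doubled~\cite{MMG09,MR16}, whereas the two fields can be distinguished in networks with independent sources~\cite{Renou21}. Our separation is of another kind. It keeps the dimension fixed, and it concerns all the instances of a template at once. Cocycles have been used to detect contextuality, for example in~\cite{ORBR17}. In Section~\ref{sec:fields} a cocycle is used to exclude quantum advantage.

\section{Preliminaries}

Throughout, $\K$ is $\R$ or $\C$, and $\K^d$ carries the standard inner product. All relational structures have a finite non-empty domain and a finite signature. The domain of $\Y$ is $Y$. A \emph{constraint} of $\X$ is a pair $(R,\bx)$ with $\bx\in R^\X$.

\subsection{Minions}

A \emph{minion} $\Mm$ is a functor from non-empty finite sets to non-empty sets. For $M\in\Mm(S)$ and $\pi:S\to T$, we write $M_{/\pi}\in\Mm(T)$ for the corresponding \emph{minor}. A minion homomorphism is a natural transformation. The polymorphisms $\Y^S\to\Y$ form the minion $\Pol(\Y)$. The \emph{dictator minion} $\Dm$ is the identity functor, and it maps to every minion.

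Let $\X$ and $\Y$ have the same signature. An \emph{$\Mm$-solution} of $\X$ over $\Y$ consists of elements $M_x\in\Mm(Y)$ for $x\in X$, and $M_{R,\bx}\in\Mm(R^\Y)$ for the constraints $(R,\bx)$ of $\X$, such that
\[
M_{x_i}=(M_{R,\bx})_{/\pi_i}\qquad\text{for every position } i .
\]
Here $\pi_i:R^\Y\to Y$ is the $i$-th coordinate map.

\begin{thm}[\cite{CZ23}; see {\cite[Theorem~8]{Ciardo24}}]\label{thm:test}
$\Mm\to\Pol(\Y)$ if and only if every $\X$ with an $\Mm$-solution over $\Y$ satisfies $\X\to\Y$.
\end{thm}

\subsection{Quantum advantage}

A \emph{measurement} on $\HH$ indexed by $S$ is a family $(P_s)_{s\in S}$ of mutually orthogonal projectors with sum the identity. Measurements form the \emph{quantum minion} $\Qm_\HH$, with minors $(P_{/\pi})_t=\sum_{\pi(s)=t}P_s$. We identify projectors with their ranges when convenient.

A \emph{quantum solution} over $\HH$ is a $\Qm_\HH$-solution, and we write $\X\to_\HH\Y$ if there is one. By~\cite[Proposition~7]{Ciardo24}, these are the quantum homomorphisms of~\cite{ABSZ17}. The structure $\Y$ \emph{has quantum advantage over $\HH$} if $\X\to_\HH\Y$ and $\X\not\to\Y$ for some $\X$.

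\begin{thm}[\cite{Ciardo24}]\label{thm:ciardo}
Let $\Y$ be a relational structure.
\begin{enumerate}
\item[$(1)$] $\Y$ has quantum advantage over $\HH$ if and only if $\Qm_\HH\not\to\Pol(\Y)$.
\item[$(2)$] If $\dim(\HH)\leq2$, or if $\Y$ has bounded width, then $\Y$ has no quantum advantage over $\HH$.
\item[$(3)$] If $\dim(\HH)\geq3$ and $\Pol(\Y)\to\Dm$, then $\Y$ has quantum advantage over $\HH$.
\end{enumerate}
\end{thm}

We use three elementary facts without comment. If $\W\to\X\to_\HH\Y$, then $\W\to_\HH\Y$. Direct sums of quantum solutions are quantum solutions, so the dimensions in which a given instance has one are closed under addition. Finally, a solution over $\R^d$ gives one over $\C^d$, and a solution over $\C^d$ gives one over $\R^{2d}$.

\subsection{The primes of a structure}

For a prime $p$, let $\Lin_p$ be the structure on $\Zz_p$ with the unary relation $\{0\}$ and the ternary relations $y_1+y_2+y_3=b$, for $b\in\Zz_p$. Its polymorphism minion is isomorphic to the minion $\Am_p$ of vectors over $\Zz_p$ whose entries sum to $1$, with minors given by adding entries~\cite[Proposition~8]{Ciardo26}.

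\begin{defn}\label{def:primes}
$\Pi(\Y)$ is the set of primes $p$ such that $\Pol(\Y)\to\Am_p$. A positive integer is \emph{coprime to $\Y$} if it has no divisor in $\Pi(\Y)$.
\end{defn}

We shall need two results of Barto and Kozik, in their formulation for minions (see~\cite{BOP18,BBKO21}).

\begin{thm}[\cite{BK14,BK12}]\label{thm:BK}
Let $\Y$ be a relational structure.
\begin{enumerate}
\item[$(1)$] If $\Y$ has unbounded width, then $\Pi(\Y)\neq\emptyset$.
\item[$(2)$] If $\Pol(\Y)\not\to\Dm$, then $\Y$ has a cyclic polymorphism of every prime arity larger than $|Y|$.
\end{enumerate}
\end{thm}

The minion $\Am_p$ has no cyclic element of arity $p$. Hence, either $\Pol(\Y)\to\Dm$ and $\Pi(\Y)$ contains all primes, or every prime in $\Pi(\Y)$ is at most $|Y|$. In the latter case $\CSP(\Y)$ is in P~\cite{Bulatov17,Zhuk20}, and we call $\Y$ \emph{tractable}. Thus, for us, ``tractable'' means $\Pol(\Y)\not\to\Dm$, and no complexity assumption is involved.

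\section{$\Qm_\HH$ and the affine minions}

This section identifies the dimensions in which quantum advantage is inherited from linear equations. A \emph{$\Zz_p$-measure} on $\HH$ is a map $\mu$ from the subspaces of $\HH$ to $\Zz_p$ such that $\mu(U+V)=\mu(U)+\mu(V)$ whenever $U\perp V$. The next lemma is proved in Appendix~\ref{app}.

\begin{lem}\label{lem:gleason}
If $\dim(\HH)\geq4$, every $\Zz_p$-measure on $\HH$ is a constant multiple of the dimension.
\end{lem}

\begin{prop}\label{prop:multiples}
If $d\geq4$ is not coprime to $\Y$, then $\Y$ has quantum advantage over $\K^d$.
\end{prop}

\begin{proof}
Let $p\in\Pi(\Y)$ divide $d$. If there is no advantage, we obtain a homomorphism $\xi:\Qm_{\K^d}\to\Pol(\Y)\to\Am_p$. As in~\cite{Ciardo24,Ciardo26}, let $\mu(V)$ be the first entry of $\xi(V,V^\perp)$. For $U\perp V$, the binary minors of $\xi(U,V,(U+V)^\perp)$ show that $\mu(U+V)=\mu(U)+\mu(V)$. Also $\mu(\K^d)=1$, because $(\K^d,0)$ is a minor of the unary measurement. By Lemma~\ref{lem:gleason}, $\mu(\K^d)$ is a multiple of $d$ in $\Zz_p$, hence zero. This is a contradiction.
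\end{proof}

\begin{defn}
$\Y$ is \emph{periodic over $\K$} if it has no quantum advantage over $\K^d$ for any $d$ coprime to $\Y$.
\end{defn}

By Proposition~\ref{prop:multiples}, a periodic structure has quantum advantage in a dimension $d\geq4$ exactly when $d$ has a divisor in $\Pi(\Y)$. For example, $\Lin_p$ is periodic. Indeed, if $p\nmid d$, then $P\mapsto(d^{-1}\rk P_s)_s$ is a homomorphism $\Qm_{\K^d}\to\Am_p$. We refer to this map as \emph{averaging}.

\begin{rem}\label{rem:three}
Over $\C$, Proposition~\ref{prop:multiples} also holds for $d=3$, since there is an unsatisfiable linear system modulo $3$ with a quantum solution over $\C^3$~\cite{Frembs26}. We do not know whether $\Qm_{\R^3}\to\Am_3$. So, for a periodic structure, the only case that we leave undetermined is the space $\R^3$ when $3\in\Pi(\Y)$. This remark is not used below.
\end{rem}

\section{The dimension dichotomy}\label{sec:dichotomy}

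We now show that a structure that is not periodic has quantum advantage in almost every dimension.

\begin{thm}\label{thm:dichotomy}
Let $\Y$ be a relational structure and let $\K\in\{\R,\C\}$. At least one of the following holds, and exactly one holds if $\Y$ is tractable.
\begin{enumerate}
\item[$(1)$] $\Y$ is periodic over $\K$. In particular, for $d\geq4$, it has quantum advantage over $\K^d$ if and only if $d$ has a divisor in $\Pi(\Y)$.
\item[$(2)$] There is a structure $\W$ such that $\W\not\to\Y$, and $\W\to_{\K^d}\Y$ for all sufficiently large $d$.
\end{enumerate}
Moreover, if $\Y$ has quantum advantage over $\K^e$ for some $e$ coprime to $\Y$, then it has quantum advantage over $\K^d$ for every $d\geq(|Y|-1)e+4$.
\end{thm}

The difficulty is to add dimensions. Suppose that $\X$ is unsatisfiable and has a quantum solution of dimension $e$. Then it has one in every multiple of $e$, but possibly in no other dimension. Proposition~\ref{prop:multiples} provides instances with solutions in other dimensions, but these are unrelated to $\X$, and solutions of different instances cannot be added. The following lemma finds such an instance \emph{above} $\X$, so that it inherits the solutions of $\X$ as well.

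\begin{lem}\label{lem:lift}
Suppose that $\X\not\to\Y$, and that $\X\to_\HH\Y$ for some $\HH$. Then there is a prime $p\in\Pi(\Y)$ with the following property. For every multiple $r\geq4$ of $p$, there is a structure $\W$ such that
\[
\W\to\X,\qquad \W\not\to\Y,\qquad\text{and}\qquad \W\to_{\K^r}\Y .
\]
\end{lem}

\begin{proof}
We build a template $\B$ out of the instance $\X$. Its domain is the set $Y^X$ of all maps from $X$ to $Y$. It has a binary relation for each $x\in X$, and a $k$-ary relation for each constraint $(R,\bx)$ of $\X$ of arity $k$:
\begin{align*}
E_x^\B&=\{(a,a'): a(x)=a'(x)\},\\
R_\bx^\B&=\{(a_1,\dots,a_k): (a_1(x_1),\dots,a_k(x_k))\in R^\Y\}.
\end{align*}
A polymorphism of $\Y$, applied pointwise, preserves all these relations. Hence $\Pol(\Y)\to\Pol(\B)$, and so $\Pi(\B)\subseteq\Pi(\Y)$.

We claim that $\B$ has quantum advantage over $\HH$. Let $\X^\circ$ be the structure on $X$ in which each $E_x$ is empty and each $R_\bx$ consists of the single tuple $\bx$. A homomorphism $g:\X^\circ\to\B$ would give the homomorphism $x\mapsto g(x)(x)$ from $\X$ to $\Y$. Hence $\X^\circ\not\to\B$. On the other hand, replace each outcome $y\in Y$ in a quantum solution of $\X$ by the constant map with value $y$. This sends $R^\Y$ into $R_\bx^\B$, so it yields a quantum solution of $\X^\circ$ over $\B$. The claim follows.

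By Theorem~\ref{thm:ciardo}$(2)$, $\B$ has unbounded width. By Theorem~\ref{thm:BK}$(1)$, there is a prime $p\in\Pi(\B)\subseteq\Pi(\Y)$. Let $r\geq4$ be a multiple of $p$. Proposition~\ref{prop:multiples}, applied to $\B$, gives a structure $\Z$ with $\Z\not\to\B$ and $\Z\to_{\K^r}\B$.

It remains to translate $\Z$ into the signature of $\Y$. Let $W$ be the quotient of $Z\times X$ by the equivalence relation generated by
\[
(z,x)\sim(z',x)\qquad\text{for } (z,z')\in E_x^\Z ,
\]
and denote its classes by $[z,x]$. For each constraint $(R,\bx)$ of $\X$ and each $(z_1,\dots,z_k)\in R_\bx^\Z$, put the tuple $([z_1,x_1],\dots,[z_k,x_k])$ in $R^\W$. The map $[z,x]\mapsto x$ is a homomorphism $\W\to\X$. If $g:\W\to\Y$ were a homomorphism, sending $z$ to the map $x\mapsto g([z,x])$ would give a homomorphism $\Z\to\B$. Hence $\W\not\to\Y$.

Finally, take a quantum solution of $\Z$ over $\B$ on $\K^r$, with measurements $P_z$ for $z\in Z$. Let $\ev_x:Y^X\to Y$ be evaluation at $x$, and assign the measurement $(P_z)_{/\ev_x}$ to $[z,x]$. This is well defined. Indeed, if $(z,z')\in E_x^\Z$, then $P_z$ and $P_{z'}$ are the two coordinate minors of a measurement indexed by $E_x^\B$, and $\ev_x\circ\pi_1=\ev_x\circ\pi_2$ on $E_x^\B$. A constraint of $\W$ comes from a constraint of $\Z$, whose measurement is indexed by some $R_\bx^\B$. We assign to it the minor of that measurement along the map
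\[
R_\bx^\B\to R^\Y,\qquad (a_1,\dots,a_k)\mapsto(a_1(x_1),\dots,a_k(x_k)).
\]
The $i$-th coordinate minor of the result is $(P_{z_i})_{/\ev_{x_i}}$, as required. Thus $\W\to_{\K^r}\Y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
Suppose that $(1)$ fails. Then $\X\not\to\Y$ and $\X\to_{\K^e}\Y$ for some $\X$ and some $e$ coprime to $\Y$. Let $p\in\Pi(\Y)$ be given by Lemma~\ref{lem:lift}, and note that $p\nmid e$. For each multiple $r\geq4$ of $p$, let $\W_r$ be the structure in the lemma. It is unsatisfiable and has a quantum solution of dimension $r$. Since $\W_r\to\X$, it also has one of dimension $e$.

For $r=p^2$, the integers $e$ and $r$ are coprime, so every sufficiently large integer is a sum of copies of $e$ and $r$. This proves $(2)$.

For the quantitative statement, observe that $e\geq3$ by Theorem~\ref{thm:ciardo}$(2)$. A prime divisor of $e$ lies outside $\Pi(\Y)$, so $\Y$ is tractable and $p\leq|Y|$. Given $d\geq(|Y|-1)e+4$, choose $N\in\{0,\dots,p-1\}$ with $Ne\equiv d\pmod p$. Then $r=d-Ne$ is a multiple of $p$ and is at least $4$. The instance $\W_r$ has a quantum solution of dimension $Ne+r=d$.

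If $\Y$ is tractable, then $\Pi(\Y)$ is finite and there are arbitrarily large integers coprime to $\Y$. So $(1)$ and $(2)$ exclude each other.
\end{proof}

In particular, the set of dimensions in which a tractable $\Y$ has quantum advantage is eventually periodic, and its density is either $1-\prod_{p\in\Pi(\Y)}(1-1/p)$ or $1$. The next example shows that $\Pi(\Y)$ does not determine which.

\begin{example}\label{ex:star}
Let $p\geq5$, and let $\Y$ have domain $\Zz_p\cup\{*\}$. Its relations are those of $\Lin_p$, each enlarged by the tuple $(*,\dots,*)$, together with the relation $O=Y^2\setminus\{(*,*)\}$. Then $\Y$ has quantum advantage over $\K^d$ exactly when $d\geq p$.

Suppose that $d<p$, and consider a quantum solution. Send a variable to $*$ if its projector for $*$ is the identity. Otherwise, average over the range of its other projectors, whose dimension is invertible modulo $p$. Variables in a common equation have the same projector for $*$, so this gives a homomorphism.

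Suppose that $d\geq p$, and let $k=p\lfloor d/p\rfloor$, so that $2k\geq d$. By Proposition~\ref{prop:multiples}, there is an unsatisfiable instance of $\Lin_p$ with a quantum solution of dimension $k$, and we may take it to be connected. Take two copies of it, and impose $O$ on one variable of each copy. A classical solution must be constantly $*$ on both copies, which violates $O$. For a quantum solution, solve the first copy on the first $k$ coordinates of $\K^d$ and the second on the last $k$ coordinates, answering $*$ on the complements. After a change of basis in each copy, the measurements of the two chosen variables are diagonal. They then commute and satisfy $O$.

Since there is no advantage in dimension $4$, the structure $\Y$ is tractable. Proposition~\ref{prop:multiples}, applied in dimensions $4$ and $p-1$ and in the prime dimensions in between, leaves $3$ as the only possible element of $\Pi(\Y)$ below $p$. For $p\geq7$, dimension $6$ excludes this too. Hence $\Pi(\Y)=\{p\}=\Pi(\Lin_p)$ for $p\geq 7$, but $\Y$ is not periodic.
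\end{example}

The exceptional dimensions need not form an interval, and they can be as large as Theorem~\ref{thm:dichotomy} allows, up to a constant factor.

\begin{example}\label{ex:semigroup}
Let $p,q\geq5$ be distinct primes, and let $Y$ be the disjoint union of $\Zz_p$ and $\Zz_q$. Enlarge each relation of $\Lin_p$ by all tuples over $\Zz_q$, and vice versa, and add the equivalence relation whose classes are the two parts. The resulting structure $\Y$ has quantum advantage over $\K^d$ exactly when $d$ is a sum of copies of $p$ and $q$.

Indeed, a quantum solution of a connected instance is a direct sum of a solution in the part $\Zz_p$ and a solution in the part $\Zz_q$, one of which may be absent. If the instance is unsatisfiable, averaging shows that their dimensions are divisible by $p$ and $q$, respectively. Conversely, take unsatisfiable instances of $\Lin_p$ and $\Lin_q$ with quantum solutions of dimensions $p$ and $q$. Join all their variables to a new one by the equivalence relation. The result is unsatisfiable. It has a quantum solution of dimension $p$, obtained by giving the value $0\in\Zz_p$ to all variables outside the first instance, and similarly one of dimension $q$.

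There is no advantage in dimensions $4$ and $6$, so $\Y$ is tractable and $2,3\notin\Pi(\Y)$. Any other prime in $\Pi(\Y)$ is at most $p+q$ and is a sum of copies of $p$ and $q$, so it is $p$ or $q$. Thus $e=p+q=|Y|$ is coprime to $\Y$ and gives advantage, while the dimension $pq-p-q$ does not. For $p<q<2p$, the latter is at least a constant fraction of $|Y|\,e$.
\end{example}

\section{The virtual quantum minion}

Periodicity was defined by a condition in infinitely many dimensions. Theorem~\ref{thm:dichotomy} allows us to express it by a single minion homomorphism, in which $\Pi(\Y)$ no longer appears.

\begin{defn}
The \emph{virtual quantum minion} $\Vm_\K$ is the disjoint union, over $d\geq1$, of the product minions $\Qm_{\K^{d+1}}\times\Qm_{\K^d}$.
\end{defn}

We think of a pair $(P,P')$ as a formal difference $P-P'$ of total dimension one.

\begin{thm}\label{thm:virtual}
A tractable structure $\Y$ is periodic over $\K$ if and only if $\Vm_\K\to\Pol(\Y)$.
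\end{thm}

\begin{proof}
An instance has a $\Vm_\K$-solution exactly when each of its connected components has quantum solutions in two consecutive dimensions. Such a component has quantum solutions in all sufficiently large dimensions. By Theorem~\ref{thm:test}, the condition $\Vm_\K\to\Pol(\Y)$ therefore says that alternative $(2)$ of Theorem~\ref{thm:dichotomy} fails. For tractable $\Y$, this is equivalent to periodicity.
\end{proof}

This connects periodicity with two polynomial-time relaxations. The relaxation BLP+AIP~\cite{BGWZ20} is captured by the minion of pairs $(w,z)$, where $w$ is a rational probability vector, $z$ is an integer vector with sum $1$, and $z_s=0$ whenever $w_s=0$. For SDP+AIP (cf.~\cite{CZ24}), the entries of $w$ are instead mutually orthogonal real vectors whose squared norms sum to $1$. In both cases minors are taken by adding entries. The relaxation \emph{solves} $\CSP(\Y)$ if its minion maps to $\Pol(\Y)$.

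\begin{cor}\label{cor:relaxations}
Suppose that BLP+AIP or SDP+AIP solves $\CSP(\Y)$. Then $\Y$ is periodic over $\R$ and over $\C$. Thus it has quantum advantage over a Hilbert space of dimension $d\geq4$ if and only if $d$ has a divisor in $\Pi(\Y)$.
\end{cor}

\begin{proof}
A structure that is not tractable is periodic, since only $1$ is coprime to it. By Theorem~\ref{thm:virtual}, it thus suffices to map $\Vm_\K$ to the two minions. Given $(P,P')$ of dimensions $d+1$ and $d$, set $z_s=\rk P_s-\rk P'_s$. For BLP+AIP, take $w_s=(\rk P_s+\rk P'_s)/(2d+1)$. For SDP+AIP, take $w_s=(P_s\oplus P'_s)/\sqrt{2d+1}$, viewed as a real vector under the inner product $\operatorname{Re}\operatorname{tr}(A^*B)$. These assignments are additive, so they preserve minors. The normalisation and orthogonality conditions hold, and $w_s=0$ implies $z_s=0$.
\end{proof}

Read in the other direction, the corollary is a lower bound. A quantum solution to an unsatisfiable instance, in one dimension coprime to $\Y$, proves that neither relaxation solves $\CSP(\Y)$.

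\section{Real and complex quantum advantage}\label{sec:fields}

The set $\Pi(\Y)$ and the relaxations above do not refer to the ground field. Nevertheless, the two fields can fall on different sides of the dichotomy, and the prime $2$ is responsible for this.

Let $\Or$ be the structure with domain $\Zz_2^3$ and the following relations, where all letters range over $\Zz_2$:
\begin{align*}
R_1&=\{(1,0,0)\},\\
R_2&=\big\{\big((a,b,u),\,(b,a,u+ab)\big)\big\},\\
R_4&=\big\{\big((a,b,u_1),\,(a+b,c,u_2),\,(b,c,u_3),\,(a,b+c,u_4)\big): u_1+u_2+u_3+u_4=0\big\}.
\end{align*}
They have arities $1$, $2$, and $4$, respectively.

\begin{thm}\label{thm:fields}
\leavevmode
\begin{enumerate}
\item[$(1)$] A structure that is periodic over $\C$ is periodic over $\R$. The converse holds for all $\Y$ with $2\notin\Pi(\Y)$.
\item[$(2)$] The structure $\Or$ is tractable and $\Pi(\Or)=\{2\}$. It has quantum advantage over $\R^d$ if and only if $d$ is even and at least $4$. It has quantum advantage over $\C^d$ for every $d\geq16$.
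\end{enumerate}
\end{thm}

We start with real spaces of odd dimension. The rounding procedure averages modulo $2$, and then corrects the last coordinate by a sign that comes from orientations.

\begin{prop}\label{prop:real}
If $d$ is odd, $\Or$ has no quantum advantage over $\R^d$.
\end{prop}

\begin{proof}
We work in the Clifford algebra of $\R^d$, in which unit vectors square to $1$ and orthogonal vectors anticommute (see~\cite{LM89}). For each projector $A$, fix an ordered orthonormal basis of its range, and let $\gamma_A$ be the product of its vectors, with $\gamma_0=1$. Another choice of basis changes $\gamma_A$ at most by a sign.

For commuting projectors $A$ and $B$, put $A\sd B=A+B-2AB$. Ranks are additive modulo $2$ under this operation. Computing in a common eigenbasis, we find that
\[
\gamma_A\gamma_B=(-1)^{\eta(A,B)}\gamma_{A\sd B}
\]
for a unique $\eta(A,B)\in\Zz_2$, and that
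\begin{equation}\label{eq:eta-swap}
\eta(A,B)+\eta(B,A)=\rk A\cdot\rk B+\rk(AB).
\end{equation}
For pairwise commuting $A,B,C$, associativity of the algebra gives
\begin{equation}\label{eq:eta-cocycle}
\eta(A,B)+\eta(A\sd B,C)+\eta(B,C)+\eta(A,B\sd C)=0.
\end{equation}

A measurement indexed by $\Zz_2^3$ is the same as a triple $(A,B,U)$ of commuting projectors, namely those on which the three coordinates equal $1$. Round it to
\[
\rho(A,B,U)=\big(\rk A,\ \rk B,\ \rk U+\eta(A,B)\big)\in\Zz_2^3 .
\]
We check that $\rho$ turns every quantum solution into a homomorphism.

For a constraint in $R_1$, the triple is $(I,0,0)$. It is rounded to $(1,0,0)$, since $d$ is odd and $\eta(I,0)=0$.

For a constraint in $R_2$, the two triples are $(A,B,U)$ and $(B,A,U\sd AB)$. After rounding, the first two coordinates are exchanged. The last coordinates have sum $\rk(AB)+\eta(A,B)+\eta(B,A)$, which is $\rk A\cdot\rk B$ by~\eqref{eq:eta-swap}.

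For a constraint in $R_4$, the four triples are
\[
(A,B,U_1),\quad(A\sd B,C,U_2),\quad(B,C,U_3),\quad(A,B\sd C,U_4),
\]
where all projectors commute and $U_1\sd U_2\sd U_3\sd U_4=0$. After rounding, the first two coordinates have the required form. The last coordinates have sum $0$ by~\eqref{eq:eta-cocycle}.
\end{proof}

We next show that any rounding procedure for $\Or$ must contain signs of this sort.

\begin{defn}
A \emph{sign system} on $\HH$ assigns an element $\varepsilon(U,V)\in\Zz_2$ to each ordered pair of orthogonal subspaces, in such a way that, for mutually orthogonal $U,V,W$,
\begin{align}
\varepsilon(U,V)+\varepsilon(U+V,W)&=\varepsilon(V,W)+\varepsilon(U,V+W),\label{eq:cocycle}\\
\varepsilon(U,V)+\varepsilon(V,U)&=\dim U\cdot\dim V.\label{eq:swap}
\end{align}
\end{defn}

\begin{lem}\label{lem:signs}
Let $\dim(\HH)\geq4$. If $\Or$ has no quantum advantage over $\HH$, then $\dim(\HH)$ is odd and $\HH$ has a sign system.
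\end{lem}

\begin{proof}
Take a homomorphism $\xi:\Qm_\HH\to\Pol(\Or)$. For a measurement $P$ indexed by $\Zz_2^3$, let $\rho(P)$ be the value of the polymorphism $\xi(P)$ on the tuple whose entry at each index $y$ is $y$. If $P$ is indexed instead by a relation of $\Or$, then $(\rho(P_{/\pi_i}))_i$ belongs to that relation, because $\xi(P)$ is a polymorphism and $\xi$ preserves minors.

For $U\perp V$, consider the measurement with outcome $(1,0,0)$ on $U$, outcome $(0,1,0)$ on $V$, and outcome $(0,0,0)$ on $(U+V)^\perp$. Denote its image under $\rho$ by
\[
\Phi(U,V)=\big(\alpha(U,V),\beta(U,V),\varepsilon(U,V)\big).
\]

Given mutually orthogonal $U,V,W$, define a measurement indexed by $R_4$ as follows. All $u_i$ are $0$, and $(a,b,c)$ equals $(1,0,0)$ on $U$, $(0,1,0)$ on $V$, $(0,0,1)$ on $W$, and $(0,0,0)$ on the orthogonal complement of their sum. Its four coordinate minors show that
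\[
\big(\Phi(U,V),\ \Phi(U+V,W),\ \Phi(V,W),\ \Phi(U,V+W)\big)\in R_4 .
\]
The last coordinates give~\eqref{eq:cocycle}. The other coordinates give
\[
\alpha(U,V)=\alpha(U,V+W),\qquad \beta(U,V)=\alpha(V,W),\qquad \alpha(U+V,W)=\alpha(U,V)+\beta(U,V).
\]
Hence $\mu(U)=\alpha(U,0)$ is a $\Zz_2$-measure, with $\alpha(U,V)=\mu(U)$ and $\beta(U,V)=\mu(V)$. The relation $R_1$ forces $\mu(\HH)=1$. By Lemma~\ref{lem:gleason}, $\mu$ is the dimension modulo $2$, and $\dim(\HH)$ is odd.

Similarly, take the measurement indexed by $R_2$ in which $u=0$ and $(a,b)$ equals $(1,0)$ on $U$, $(0,1)$ on $V$, and $(0,0)$ on $(U+V)^\perp$. It shows that $(\Phi(U,V),\Phi(V,U))\in R_2$, which is~\eqref{eq:swap}.
\end{proof}

The determinants of complex subspaces satisfy the analogues of~\eqref{eq:cocycle} and~\eqref{eq:swap}, but they take values in the circle group. We prove that no choice of signs, however discontinuous, can replace them.

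\begin{prop}\label{prop:complex}
If $d\geq16$, there is no sign system on $\C^d$.
\end{prop}

The proof has two steps. Certain finite sums of signs turn out to be invariant under all unitary maps, because they define measures on an auxiliary tensor factor. We then find one such sum that is changed by a unitary map of order four.

Fix a sign system $\varepsilon$ on $\C^d$, with $d\geq16$. For a non-empty tuple of mutually orthogonal subspaces, set
\[
\varepsilon(V_1,\dots,V_k)=\sum_{i=2}^k\varepsilon(V_1+\dots+V_{i-1},V_i).
\]
By induction,~\eqref{eq:cocycle} yields the following rule.
\begin{itemize}
\item[(S1)] If a tuple is cut into consecutive non-empty blocks, its value is the sum of the values of the blocks, plus the value of the tuple of the spans of the blocks.
\end{itemize}
Taking two adjacent entries as the only non-trivial block, and using~\eqref{eq:swap}, we obtain a second rule.
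\begin{itemize}
\item[(S2)] Exchanging two adjacent entries changes the value by the product of their dimensions.
\end{itemize}

Let $E=\C^4$. A \emph{frame} is an ordered quadruple of mutually orthogonal lines of $E$. A finite multiset $\mathcal F$ of frames is \emph{balanced} if it has even size and every line occurs in it an even number of times. For a linear isometry $\iota:E\to\C^d$, put
\[
q_{\mathcal F}(\iota)=\sum_{F\in\mathcal F}\varepsilon(\iota F).
\]

\begin{lem}\label{lem:rigid}
If $\mathcal F$ is balanced, then $q_{\mathcal F}(\iota)$ does not depend on $\iota$.
\end{lem}

\begin{proof}
Given two isometries, there is a third whose range is orthogonal to both ranges. So it is enough to compare isometries $\iota_1,\iota_2$ with orthogonal ranges. Let $L=\C^4$, with standard basis $f_1,\dots,f_4$. Since $d\geq16$, we may identify $E\otimes L$ with a subspace of $\C^d$ in such a way that $\iota_j(v)=v\otimes f_j$ for $j=1,2$.

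For a frame $F=(\ell_1,\dots,\ell_4)$ and a non-zero subspace $U\subseteq L$, write $F\otimes U=(\ell_1\otimes U,\dots,\ell_4\otimes U)$. Define
\[
\nu(U)=\sum_{F\in\mathcal F}\varepsilon(F\otimes U),\qquad \nu(0)=0.
\]
We claim that $\nu$ is a $\Zz_2$-measure on $L$. Let $U\perp U'$ be non-zero, and evaluate $\varepsilon$ on the tuple
\[
(\ell_1\otimes U,\ \ell_1\otimes U',\ \dots,\ \ell_4\otimes U,\ \ell_4\otimes U')
\]
in two ways. First apply (S1) to its four consecutive pairs. Then, instead, use (S2) to move the entries involving $U$ to the front, and apply (S1) to the two halves. This gives
\begin{multline*}
\varepsilon\big(F\otimes(U+U')\big)+\sum_{i=1}^4\varepsilon(\ell_i\otimes U,\ell_i\otimes U')\\
=\varepsilon(F\otimes U)+\varepsilon(F\otimes U')+\varepsilon(E\otimes U,E\otimes U')+\kappa,
\end{multline*}
where $\kappa$ depends only on $\dim U$ and $\dim U'$. Now sum over $F\in\mathcal F$. The terms $\varepsilon(\ell\otimes U,\ell\otimes U')$ cancel, since each line occurs an even number of times. The last two terms cancel, since $\mathcal F$ has even size. What remains is $\nu(U+U')=\nu(U)+\nu(U')$, as claimed.

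By Lemma~\ref{lem:gleason}, $\nu$ is constant on lines. Hence $q_{\mathcal F}(\iota_1)=\nu(\C f_1)=\nu(\C f_2)=q_{\mathcal F}(\iota_2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:complex}]
Let $e_1,\dots,e_4$ be the standard basis of $E$, and consider
\[
S=\operatorname{diag}(1,\mathrm{i},1,1),\qquad x=\C(e_1+e_2),\qquad o=\C e_1 .
\]
Then $S^4=I$ and $So=o$, and the line $S^2x=\C(e_1-e_2)$ is orthogonal to $x$.

We first find a finite multiset $\mathcal G$ of frames, of even size, in which $x$ and $o$ are the only lines occurring an odd number of times. Work in the $\Zz_2$-vector space whose basis consists of the lines of $E$ and one further symbol $\mathbf 1$. We need $x+o$ to lie in the span of the vectors $\mathbf 1+\ell_1+\dots+\ell_4$, where $(\ell_1,\dots,\ell_4)$ ranges over the frames. If it does not, some linear functional $f$ vanishes on these vectors and has $f(x)\neq f(o)$. Then $f$ has the same sum on every frame. Its sum over an orthogonal decomposition of a subspace $V$ into lines therefore depends only on $V$, as one sees by adjoining a fixed decomposition of $V^\perp$. So $f$ extends to a $\Zz_2$-measure on $E$ that is not constant on lines, contradicting Lemma~\ref{lem:gleason}. Hence $\mathcal G$ exists.

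Let $F=(x,S^2x,\C e_3,\C e_4)$, and form the multiset union
\[
\mathcal F=\{F,SF\}\cup\mathcal G\cup S\mathcal G\cup S^2\mathcal G\cup S^3\mathcal G .
\]
The lines occurring an odd number of times in $\{F,SF\}$ are $x,Sx,S^2x,S^3x$. The same is true of the union of the four images of $\mathcal G$, since $S$ fixes $o$. Thus $\mathcal F$ is balanced.

As $S^4=I$, the multiset $S\mathcal F$ is obtained from $\mathcal F$ by replacing $F$ with $S^2F$. The frame $S^2F$ is $F$ with its first two lines exchanged. So, for any isometry $\iota$, rule (S2) gives
\[
q_{\mathcal F}(\iota\circ S)+q_{\mathcal F}(\iota)=\varepsilon(\iota S^2F)+\varepsilon(\iota F)=1 .
\]
This contradicts Lemma~\ref{lem:rigid}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fields}]
For $(1)$, advantage over $\R^e$ implies advantage over $\C^e$, and advantage over $\C^e$ implies advantage over $\R^{2e}$. If $2\notin\Pi(\Y)$ and $e$ is coprime to $\Y$, then so is $2e$.

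For $(2)$, the description of the real dimensions follows from Theorem~\ref{thm:ciardo}$(2)$, Proposition~\ref{prop:real}, and Lemma~\ref{lem:signs}. The statement on complex spaces follows from Lemma~\ref{lem:signs} and Proposition~\ref{prop:complex}. An odd prime $p$ cannot lie in $\Pi(\Or)$, since there is no advantage over $\R^{p^2}$. In particular, $\Or$ is tractable. Since $\Or$ has quantum advantage over some space, it has unbounded width, and hence $\Pi(\Or)=\{2\}$.
\end{proof}\begin{rem}
By Theorem~\ref{thm:virtual}, we have $\Vm_\R\to\Pol(\Or)$ but $\Vm_\C\not\to\Pol(\Or)$. By Corollary~\ref{cor:relaxations}, SDP+AIP does not solve $\CSP(\Or)$, even though $\Or$ is periodic over $\R$. So this relaxation does not characterise periodicity over $\R$ among tractable structures. We do not know whether it does over $\C$.
\end{rem}

\appendix
\section{Omitted proofs}\label{app}

\begin{lem*}[Lemma~\ref{lem:gleason} restated]
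If $\dim(\HH)\geq4$, every $\Zz_p$-measure on $\HH$ is a constant multiple of the dimension.
\end{lem*}

\begin{proof}
First let $\mu$ be a $\Zz_p$-measure on $\R^4$. Fix an orthogonal complex structure, identifying $\R^4$ with $\C^2$. We show that $\mu$ is constant on complex lines. The Hopf map identifies these with the points of the unit sphere $S^2\subseteq\R^3$. Orthogonal lines correspond to antipodal points, and every rotation of $S^2$ is induced by a unitary map. Let $m(y)$ be the measure of the complex line corresponding to $y$.

\medskip
\noindent\emph{Step 1: $m(y)+m(y')$ depends only on the vector $y+y'$.}
If $y+y'=0$, the value is $\mu(\R^4)$. If $\|y+y'\|=2$, the pair is determined by its sum. In the remaining case, the pairs with a given sum are the pairs of opposite points on a circle. After a unitary change of coordinates, they are the pairs $\{L_\theta,L_{\theta+\pi}\}$, where
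\[
L_\theta=\{(z,te^{\mathrm{i}\theta}z):z\in\C\}
\]
and $t>0$ is fixed. Consider also the real planes $L'_\theta=\{(z,te^{\mathrm{i}\theta}\bar z):z\in\C\}$, and the real lines $v(\alpha,\beta)=\R\,(e^{\mathrm{i}\alpha},te^{\mathrm{i}\beta})$. We have orthogonal decompositions
\begin{align*}
L_{\beta-\alpha}&=v(\alpha,\beta)\oplus v(\alpha+\tfrac\pi2,\beta+\tfrac\pi2),
&L_{\beta-\alpha+\pi}&=v(\alpha,\beta+\pi)\oplus v(\alpha+\tfrac\pi2,\beta-\tfrac\pi2),\\
L'_{\beta+\alpha}&=v(\alpha,\beta)\oplus v(\alpha+\tfrac\pi2,\beta-\tfrac\pi2),
&L'_{\beta+\alpha+\pi}&=v(\alpha,\beta+\pi)\oplus v(\alpha+\tfrac\pi2,\beta+\tfrac\pi2).
\end{align*}
The two rows involve the same four lines. Taking $\beta=-\alpha=\theta/2$, we get
\[
\mu(L_\theta)+\mu(L_{\theta+\pi})=\mu(L'_0)+\mu(L'_\pi),
\]
which is independent of $\theta$.

\medskip
\noindent\emph{Step 2: $m$ is constant.}
We have $m(y)-m(y')=m(y)+m(-y')-\mu(\R^4)$. By Step~1, the rule $\Delta(y-y')=m(y)-m(y')$ therefore defines a function on the closed ball of radius $2$ in $\R^3$, and $\Delta(-h)=-\Delta(h)$.

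If $a\perp b$ and $\|a+b\|\leq2$, the triangle with vertices $0,a,a+b$ has circumradius at most $1$. Some translate of it is then inscribed in $S^2$, so $\Delta(a+b)=\Delta(a)+\Delta(b)$. We pass from orthogonal to collinear vectors by a standard device (cf.~\cite{GS75}). Let $u$ be a unit vector, and let $\lambda,\lambda'>0$ satisfy $\lambda+\lambda'\leq2$. Choose $w\perp u$ with $\|w\|^2=\lambda\lambda'$. The vectors $\lambda u+w$ and $\lambda'u-w$ are orthogonal, so
\[
\Delta((\lambda+\lambda')u)=\Delta(\lambda u)+\Delta(w)+\Delta(\lambda'u)+\Delta(-w)=\Delta(\lambda u)+\Delta(\lambda'u).
\]
It follows that $\Delta(h)=p\,\Delta(h/p)=0$ for every $h$ in the ball.

\medskip
\noindent\emph{Step 3: conclusion.}
Let $e_1,\dots,e_4$ be any orthonormal basis of $\R^4$. Define orthogonal complex structures $J$ and $J'$ by
\[
Je_1=e_3,\quad Je_2=e_4,\qquad J'e_2=e_3,\quad J'e_1=e_4 .
\]
The plane $\spn(e_1+e_2,e_3+e_4)$ is a complex line for both. The plane $\spn(e_1,e_3)$ is one for $J$, and $\spn(e_2,e_3)$ is one for $J'$. By Step~2, the three planes have the same measure. Hence $\mu(\R e_1)=\mu(\R e_2)$.

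Now let $\mu$ be a $\Zz_p$-measure on any real or complex $\HH$ of dimension at least $4$. Two orthogonal lines of $\HH$ are spanned by the first two vectors of an orthonormal quadruple. The map $V\mapsto\mu(\spn_\K V)$ is a $\Zz_p$-measure on the real span of the quadruple, so the two lines have the same measure. Any two lines of $\HH$ are orthogonal to a common third line. Thus $\mu$ is constant on lines, and additivity completes the proof.
\end{proof}

\end{document}
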